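# When Does the Gentlest Ascent Dynamics Ascend?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The escape of the gentlest ascent dynamics from a potential well is analyzed. If the direction vector relaxes on the time scale $\tau$, escape from convex wells is shown to have a sharp threshold, at which the condition number of the Hessian equals $1+2\tau$. For the standard dynamics this number is $3$. Below the threshold, the energy is a convex function of time and almost every trajectory escapes. Above it, both paths leaving the minimum can be captured by a stable limit cycle, for an open set of potentials. The threshold depends neither on the dimension nor on the index of the saddle point being sought. Non-convex wells and an adaptive choice of $\tau$ are also treated.

## 1. The ascent threshold

Let $V$ be a smooth energy function on $\mathbf R^n$, $n\ge2$, with Hessian $H=\nabla^2V$. The gentlest ascent dynamics (GAD) of E and Zhou [1] is

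$$
\dot x=-\nabla V+2(\nabla V,v)\,v,\qquad 
\tau\dot v=-Hv+(v,Hv)\,v,\qquad |v|=1. \tag{1}
$$

We identify $v$ with $-v$. The standard choice is $\tau=1$. The parameter $\tau>0$ appears in [1, §3.1], where the limit $\tau\to0$ is studied.

GAD is meant to leave a potential well and then settle at a saddle point. Our concern is the first of these two tasks. Let $x_*$ be a nondegenerate minimum, with Hessian eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$ and softest mode $e_1$. By the calculation in [1], the fixed point $(x_*,e_1)$ of (1) has the eigenvalues $\lambda_1$, $-\lambda_j$ and $(\lambda_1-\lambda_j)/\tau$, for $j\ge2$. Exactly two trajectories therefore emanate from it. We call them the *gentlest ascent paths*. They start uphill, and we ask for which wells they must continue uphill.

A radial well in the plane suggests the answer. The point $x$ runs along a level circle if $v$ stays at $45^\circ$ to the gradient. For this, $v$ must turn at the angular velocity of $x$, which equals the tangential eigenvalue $H_{TT}$ of the Hessian. The second equation in (1) turns $v$ at the rate $(H_{NN}-H_{TT})/2\tau$, where $H_{NN}$ is the normal eigenvalue. The two rates agree when $H_{NN}=(1+2\tau)H_{TT}$. We show that this ratio governs all wells, with or without symmetry.

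The closest earlier work is that of Levitt and Ortner [2]. For sufficiently small $\tau$, they prove convergence in certain regions where $H$ has exactly one negative eigenvalue. Also for small $\tau$, they construct stable quasi-periodic motions, of size $O(\sqrt\tau)$, around points where the two lowest eigenvalues cross. So it is known that GAD can be trapped. Shi, Zhang, Zheng and Zhu [3] give explicit basins of attraction near saddle points, and Su et al. [4] obtain nonlocal convergence after blending the dynamics with a gradient flow. The turning points of the energy along GAD, and their description by the $45^\circ$ angle, were studied by Bofill, Quapp and Caballero [5]. As pointed out in [6], a GAD curve can serve as a reaction path when it has no such point. We know of no earlier criterion that excludes turning points or guarantees escape for (1).

**Theorem.** *Let $n\ge2$, $\tau>0$ and $\kappa>1$, and consider the smooth potentials on $\mathbf R^n$ with $I\le H\le\kappa I$.*

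*(a) If $\kappa\le1+2\tau$, then for each such potential the energy is a convex function of time along every trajectory. It increases to $+\infty$ along the gentlest ascent paths. If $\kappa<1+2\tau$, it tends to $+\infty$ along almost every trajectory.*

*(b) If $\kappa>1+2\tau$, there is such a potential for which both gentlest ascent paths converge to a linearly stable periodic orbit. This persists under $C^3$-small perturbations of the potential.*

Part (a) requires no spectral gap away from the minimum, no bound on third derivatives, and no closeness of $v$ to an eigenvector. Part (b) is proved in Section 2. We derive (a) from a more general statement.

Write $Q=\frac{d}{dt}V(x(t))$. By a *well of height* $E\le\infty$ we mean an open set $\Omega$ such that $V<E$ on $\Omega$, the set $\Omega\cap\{V\le E'\}$ is compact for every $E'<E$, and the only critical point in $\Omega$ is a nondegenerate minimum $x_*$. Convexity is not assumed. Trajectories are followed for as long as they stay in $\Omega$.

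**Proposition 1.**

*(a) Along every trajectory, $|\dot x|=|\nabla V|$ and*

$$
\tau\,\frac{d^2}{dt^2}V(x(t))=(1+2\tau)\,(\dot x,H\dot x)-(\nabla V,H\nabla V). \tag{2}
$$

*(b) Let $\Omega$ be any open set. The inequality $Q>0$ is preserved in forward time by all trajectories in $\Omega$ if and only if*

$$
(N,HN)\le(1+2\tau)\,(T,HT) \tag{3}
$$

*at every noncritical point of $\Omega$, where $N=\nabla V/|\nabla V|$ and $T$ is any unit vector orthogonal to $N$.*

*(c) Let $\Omega$ be a well of height $E$ in which (3) is strict. Then along almost every trajectory, and along every trajectory with $Q>0$ at some time, the energy is eventually increasing and tends to $E$.*

**Proof.**

(a) Put $g=\nabla V$, $u=\dot x$ and $b=Hv-(v,Hv)v$. The vector $u=(2vv^T-I)g$ has the same length as $g$, and $Q=(g,u)=2(g,v)^2-|g|^2$. Since $\dot g=Hu$ and $\tau\dot v=-b$,

$$
\dot Q=2(u,Hu)-\frac4\tau\,(g,v)(g,b). \tag{4}
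$$

Now $g+u=2(g,v)v$, while $g-u$ is twice the component of $g$ orthogonal to $v$. Hence

$$
4(g,v)(g,b)=\big(g-u,\,H(g+u)\big)=(g,Hg)-(u,Hu),
$$

and (2) follows.

(b) Suppose (3) fails at some point, for some $T$. Take $v=(N+T)/\sqrt2$ there. Then $u=|g|T$, so $Q=0$ and $\dot Q<0$. Thus $Q$ passes from positive to negative values.

Conversely, assume (3). If $g$ vanishes at one time, then $x(t)$ is constant, so we may assume $g\neq0$ throughout. Write $u=|g|\,(cN+\sqrt{1-c^2}\,T)$, where $c=Q/|g|^2$. Then

$$(u,Hu)\ge|g|^2(T,HT)-4\|H\|\,|Q|.$$

By (2) and (3), $\tau\dot Q\ge-4(1+2\tau)\|H\|\,|Q|$. Gronwall's inequality shows that a positive $Q$ stays positive.

(c) Along a trajectory with $x\ne x_*$, we have $\dot Q>0$ at every zero of $Q$. So $Q$ has at most one zero, and the energy is eventually monotone, with a limit $E'\le E$.

Suppose $E'<E$. The forward trajectory is then precompact, and $Q\equiv0$ on its limit set, which is invariant. This forces $x(t)\to x_*$. Since $x_*$ minimizes $V$ on $\Omega$, this cannot happen if $Q$ is ever positive. It remains to show that the initial data with $x(t)\to x_*$ form a null set.

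Consider such a trajectory. Its limit set is internally chain transitive and lies in $\{x=x_*\}$, where (1) is the gradient flow of a Rayleigh quotient. For a gradient flow with finitely many critical values, internally chain transitive sets consist of critical points [8, §§5–6]. Therefore $b(t)\to0$, and (4) gives

$$\dot Q\ge\lambda_1|g|^2\ge\lambda_1|Q|$$

for large $t$. Since $Q\to0$, it is eventually nonpositive and decays exponentially. So do $V(x(t))-V(x_*)=\int_t^\infty|Q|$ and $|x(t)-x_*|$.

Next, $v=w/|w|$, where $\tau\dot w=-H(x(t))w$. The coefficient matrix is an integrable perturbation of a constant diagonalizable one. By Levinson's theorem [9], there is a fundamental system of the form $e^{-\lambda_jt/\tau}(e_j+o(1))$, where $(\lambda_j,e_j)$ are the eigenpairs of $H(x_*)$. Hence $v(t)$ converges, and the trajectory tends to a fixed point $(x_*,e)$.

The linearization at such a fixed point has the positive eigenvalue $(e,H(x_*)e)$. By the center-stable manifold theorem [10, Theorem III.7], the fixed point has a neighborhood such that the forward trajectories contained in it lie on a Lipschitz graph of positive codimension. Finitely many of these neighborhoods cover the fixed points over $x_*$. The initial data in question lie in the preimages of the graphs under the flow at integer times, and so form a null set. ∎

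If $\mu I\le H\le LI$ and $\sigma=\big((1+2\tau)\mu-L\big)/\tau\ge0$, then (2) gives

$$
\dot Q\ge\sigma|\nabla V|^2\ge\sigma|Q|. \tag{5}
$$

On a gentlest ascent path, $V>V(x_*)$ and $V\to V(x_*)$ as $t\to-\infty$. So $Q>0$ at arbitrarily early times, and hence at all times. Part (a) of the Theorem now follows from (5) and from Proposition 1(c) with $\Omega=\mathbf R^n$. When $\sigma>0$, the energy along an ascending trajectory grows at least like $e^{\sigma t}$.

## 2. Capture above the threshold

Once the bounds on the Hessian allow a ratio larger than $1+2\tau$, a trap can be placed at the bottom of any well. The rest of the landscape, including its saddle points, is left unchanged.

**Proposition 2.** *Let $0<(1+2\tau)\mu<L$, and let $x_*$ be a minimum of $V$ with $\mu I<H(x_*)<LI$. For every sufficiently small ball $B$ centered at $x_*$, there is a smooth $\tilde V$, equal to $V$ outside a compact subset of $B$, such that:*

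*(a) $\mu I<\nabla^2\tilde V<LI$ in $B$, the point $x_*$ is still a minimum, and its softest mode $e_1$ is simple;*

*(b) both gentlest ascent paths of $\tilde V$ stay in $B$ and converge to a linearly stable periodic orbit;*

*(c) if $(v,e_1)\ne0$, almost every trajectory starting sufficiently near $(x_*,v)$ converges to that orbit.*

*These properties persist under $C^3$-small perturbations of $\tilde V$, with $x_*$ and $e_1$ perturbed accordingly.*

The idea is to draw the desired curve first and then make it a trajectory by changing only the second derivative of the potential across it. We begin with the tools for this.

Multiplying $V$ by a positive constant only rescales time, so we assume $\mu<1<1+2\tau<L$. Let $\mathcal H$ be the open convex set of symmetric matrices with spectrum in $(\mu,L)$. Call a potential *admissible* if its Hessian stays in a compact subset of $\mathcal H$. Rotations, reflections and the dilations $V\mapsto\lambda^2V(\cdot/\lambda)$ preserve admissibility and map trajectories to trajectories.

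Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ near $0$ and supported in $(-1,1)$. We also use the usual logarithmic cutoff $\varphi_\delta$. It has the same properties, is supported in $(-\delta,\delta)$, and satisfies $|s\varphi_\delta'(s)|+|s^2\varphi_\delta''(s)|\le\delta$.

Let $d$ be the distance to a point or a linear subspace, or the signed distance to a compact embedded plane curve. Suppose $W$ has bounded second derivatives near $\{d=0\}$ and vanishes on that set together with its gradient. Then $W=O(d^2)$ and $\nabla W=O(d)$, so

$$
\nabla^2\big(U+\varphi_\delta(d)W\big)=(1-\varphi_\delta)\nabla^2U+\varphi_\delta\nabla^2(U+W)+O(\delta). \tag{6}
$$

Thus, if $U$ is admissible and $U+W$ is admissible near $\{d=0\}$, then $U+\varphi_\delta(d)W$ is admissible for small $\delta$.

Now let $n=2$. Consider an oriented curve with arclength $s$, unit tangent $T$, right-hand unit normal $N$ and curvature $K$, so that $T_s=-KN$ and $N_s=KT$. Put $e(\omega)=\cos\omega\,T+\sin\omega\,N$.

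**Lemma.** *Suppose that $\nabla V=G\,e(\eta)$ along the curve, with $G>0$ and $0<\eta<\pi$.*

*(a) The curve is traced by a trajectory of (1) if and only if*

$$
\Delta V=\frac{G}{\sin\eta}\Big[(2+2\tau)K-(2+\tau)\eta_s\Big] \tag{7}
$$

*along it. The trajectory has speed $G$ and direction vector $v=e(\eta/2)$.*

*(b) If the curve is also closed, the product of the two nontrivial Floquet multipliers of this trajectory is*

$$
\exp\Big(-\frac{2(1+\tau)^2}{\tau}\oint K\cot\eta\,ds\Big). \tag{8}
$$

**Proof.**

(a) The first equation in (1) holds exactly when the speed is $G$ and $v=\pm e(\eta/2)$. Let $v^\perp=e(\eta/2+\pi/2)$. Since $\frac d{ds}e(\omega)=(\omega_s-K)\,e(\omega+\pi/2)$, the second equation in (1) reads

$$
\tau G\,(K-\eta_s/2)=(v^\perp,Hv)=\tfrac12(H_{NN}-H_{TT})\sin\eta+H_{TN}\cos\eta .
$$

The component of $\frac d{ds}\nabla V=HT$ along $e(\eta+\pi/2)$ gives

$$G(\eta_s-K)=-H_{TT}\sin\eta+H_{TN}\cos\eta.$$

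Subtracting yields (7).

(b) Put $\alpha=(v,Hv)$ and $\beta=(v^\perp,Hv^\perp)$. In the coordinates given by $x$ and the angle of $v$, the divergence of (1) is $(1+1/\tau)(\alpha-\beta)$. Moreover,

$$
G_s=(e(\eta),HT)=\alpha\cos^2\frac\eta2-\beta\sin^2\frac\eta2 ,
$$

so $\alpha-\beta=2G_s-\Delta V\cos\eta$. Integrate against $dt=ds/G$ and use (7). The terms $G_s/G$ and $\eta_s\cot\eta$ are derivatives of periodic functions, so

$$\oint(\alpha-\beta)\,dt=-(2+2\tau)\oint K\cot\eta\,ds.$$

Liouville's formula gives (8). ∎

Given a potential $U$ and a curve as in the Lemma, let the *defect* $c(s)$ be the right side of (7) minus $\Delta U$. Adding $\frac12c(s)d^2$ to $U$ leaves the gradient on the curve unchanged and makes the curve a trajectory. The Hessian on the curve becomes $\nabla^2U+cNN^T$, which we call the *required Hessian*.

For a radial potential with $V'(r)>0$, in polar coordinates $(r,\theta)$, we have $K=\theta_s+\eta_s$ and $\theta_s=\sin\eta/r$. The Lemma reduces GAD to

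$$
\dot r=V'\cos\eta,\qquad \dot\theta=\frac{V'}r\sin\eta,\qquad 
\tau\dot\eta=\Big(V''-(1+2\tau)\frac{V'}r\Big)\sin\eta . \tag{9}
$$

For $U=r^2/2$, the required Hessian along a counterclockwise curve is, in the frame $(T,N)$,

$$
\operatorname{diag}\Big(1,\;1+2\tau+\tau\frac{d\eta}{d\theta}\Big). \tag{10}
$$

The trajectories of $r^2/2$ itself have $d\eta/d\theta=-2$. Formula (10) explains the threshold: any room above $1+2\tau$ allows $\eta$ to increase, so that a nearly radial path can be bent into a circle.

**Proof of Proposition 2.** Steps 1–3 take place in the plane.

*Step 1: a stable cycle.* Let

$$
U_0=\frac{r^2}2+\varphi_\delta(r-1)\Big[\tau(r-1)^2+\frac{c_3}6(r-1)^3\Big],\qquad c_3=2\tau(1+2\tau)+\frac\tau{16}.
$$

Then $h=U_0'/r=1+O(\delta)$. Using (6), fix $\delta<1/2$ so small that $U_0$ is admissible and

$$
h(r)\operatorname{diag}(1,1+2\tau)\in\mathcal H\quad\text{for all } r. \tag{11}
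$$

By (9), $r=1$, $\eta=\pi/2$ is an orbit of period $2\pi$. The linearization in $(r,\eta)$ has the matrix $\begin{pmatrix}0&-1\\1/16&0\end{pmatrix}$, so the nontrivial multipliers are $\pm i$.

Now set

$$
U_\varepsilon=U_0+\chi(2r-2)\Big[\varepsilon\sin2\theta-\varepsilon(r-1)\cos2\theta+\tfrac12c_\varepsilon(\theta)(r-1)^2\Big],
$$

where $c_\varepsilon$ is chosen so that (7) holds on the counterclockwise unit circle. The function $c_\varepsilon$ is $\pi$-periodic in $\theta$ and smooth in $(\varepsilon,\theta)$, and $c_0=0$. Hence $U_\varepsilon$ is even, is admissible for small $\varepsilon$, and has a periodic orbit $\mathcal C$ over the unit circle.

The multipliers of $\mathcal C$ are close to $\pm i$, so they are complex conjugates. On $\mathcal C$ we have $K=1$ and

$$
\oint\cot\eta\,ds=\int_0^{2\pi}\frac{2\varepsilon\cos2\theta}{1-\varepsilon\cos2\theta}\,d\theta
=\int_0^{2\pi}\frac{2\varepsilon^2\cos^22\theta}{1-\varepsilon\cos2\theta}\,d\theta>0 .
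$$

By (8), both multipliers have modulus less than $1$ for all small $\varepsilon>0$.

*Step 2: leaving the minimum.* Let $f$ be an odd function which, on the positive axis, is a nonzero, nonnegative bump supported in $(2,3)$. For small $\varepsilon_1>0$ and small $\varepsilon_2$, the potential

$$
U_{\rm core}=\tfrac12|x|^2+\varepsilon_1\chi(|x|)\,x_2^2+\varepsilon_2\,\chi(x_2)\,x_2f(x_1)
$$

is even and admissible. It equals $|x|^2/2$ for $|x|\ge4$, and its Hessian at $0$ is $\operatorname{diag}(1,1+2\varepsilon_1)$.

For $\varepsilon_2=0$, one gentlest ascent path is $x=(e^t,0)$, $v=(1,0)$. We claim that the last term deflects it from the radial direction. Along any planar trajectory, $p=(\nabla V,v^\perp)$ satisfies

$$
\dot p=(1+1/\tau)\,(\nabla V,v)\,(v^\perp,Hv)-\beta p .
$$

Let $\tilde p=\partial p/\partial\varepsilon_2$ at $\varepsilon_2=0$, with $v^\perp=(0,1)$ on the unperturbed path. It vanishes for $x_1\le2$, and afterwards it solves $\dot{\tilde p}=(1+1/\tau)x_1f'(x_1)-\tilde p$. Since $\dot x_1=x_1$, for $x_1\ge3$ we get

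$$
x_1\tilde p=(1+1/\tau)\int_2^3\xi f'(\xi)\,d\xi=-(1+1/\tau)\int_2^3f\ne0 .
$$

Fix a small $\varepsilon_2\ne0$, and reflect the potential if necessary. Then $r$ increases along the path, and the path crosses $r=4$ counterclockwise with an angle $\eta_c\in(0,\pi/2)$. From there on $\dot\eta=-2\sin\eta$, so $\eta$ takes every value in $(0,\eta_c)$.

*Step 3: joining the path to the cycle.* Consider counterclockwise curves $\log r=\ell(\theta)$ in the annulus $1/4\le r\le1$. The required Hessian for $U_\varepsilon$ depends continuously on $(\varepsilon,x,\ell',\ell'')$. At $\varepsilon=\ell'=\ell''=0$ it is the matrix (11). So there is $\nu>0$ such that it is defined and lies in $\mathcal H$ whenever $\varepsilon,|\ell'|,|\ell''|\le\nu$. Fix $\varepsilon\in(0,\nu)$ as in Step 1.

Take a trajectory of $U_\varepsilon$ that starts very near $\mathcal C$, with $r<1$. It converges to $\mathcal C$ and traces a curve $\log r=\ell(\theta)$ with $r>1/2$ and $|\ell'|,|\ell''|<\nu$. By Sard's theorem, $\ell$ attains a negative regular value. Let $\theta_1$ be the last point at which it takes this value. Then

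$$\ell'(\theta_1)>0,\qquad \ell(\theta)>\ell(\theta_1)\ \text{ for all }\theta>\theta_1.$$

Keep the curve from slightly before $\theta_1$ onward. Continue it smoothly *backward* in $\theta$, in three stages.

1. Keep $0<\ell'<\nu$ and $|\ell''|<\nu$, making $\ell'$ constant after a short interval, until $r=1/4$.
2. From here on $U_\varepsilon=r^2/2$ and $\ell'=\cot\eta$, so we may prescribe $\eta(\theta)\in(0,\pi/2)$. Keep $0\le d\eta/d\theta<(L-1-2\tau)/\tau$, and go backward until $\eta<\eta_c/2$.
3. Bring $d\eta/d\theta$ down to $-2$, and keep it there on a final interval ending at a point $\theta_0$. Do this quickly enough that $\eta(\theta_0)<\eta_c$.

By the choice of $\nu$ and by (10), the required Hessian lies in $\mathcal H$ on all of $[\theta_0,\theta_1]$. Also, $r$ is strictly increasing on this interval.

Near $\theta_0$, the curve is a trajectory of $r^2/2$. The path of Step 2 has a point with $r>4$ and $\eta=\eta(\theta_0)$. Rotate and dilate $U_{\rm core}$ so that this point becomes the initial point of our curve. Let $U$ be the transformed core in the disk $r\le r(\theta_0)$, and $U_\varepsilon$ outside it. This potential is smooth, even and admissible. The core path and our curve solve the same equation near their junction, so together they form a smooth curve $\Gamma$.

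The curve $\Gamma$ is a trajectory of $U$ except on a compact arc inside the open annulus $r(\theta_0)<r<r(\theta_1)$. It meets each circle $r=\text{const}$ of this annulus exactly once, so there it is embedded and disjoint from $-\Gamma$. Add $\frac12\varphi_{\delta'}(d)\,c(s)\,d^2$ along the arc, together with the image of this term under $x\mapsto-x$. For small $\delta'$, the two terms have disjoint supports inside the annulus, and the resulting potential $V_2$ is admissible by (6).

Nothing has changed near the origin or near $\mathcal C$. The gentlest ascent paths of $V_2$ are $\Gamma$ and $-\Gamma$, and both converge to $\mathcal C$. Note that $V_2=|x|^2/2$ for $|x|\ge3/2$.

*Step 4: higher dimensions.* For $z\in\mathbf R^{n-2}$, let $q=\frac12|x|^2+\frac12(1+2\tau)|z|^2$ and

$$
V_n=q+\chi(|z|/R)\big(V_2(x)-\tfrac12|x|^2\big).
$$

Up to $O(1/R)$, its Hessian is a convex combination of matrices from a compact subset of $\mathcal H$. So $V_n$ is admissible for large $R$. The planar dynamics is an invariant subsystem, and the softest mode at $0$ is unchanged. If $\zeta$ denotes the $z$-component of $v$, the transverse linearization is

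$$
\dot z=-(1+2\tau)z+2(\nabla V_2,v)\,\zeta,\qquad 
\tau\dot\zeta=(\alpha-1-2\tau)\,\zeta . \tag{12}
$$

On $\mathcal C$ we have $\alpha=1+\tau+O(\varepsilon)$. Hence (12) is exponentially stable, provided $\varepsilon$ was chosen small enough.

*Step 5: insertion.* Take $B$ so small that $V$ is admissible in it. By (6), we can change $V$ inside $B$, preserving admissibility, so that it equals $V(x_*)+q(\cdot-x_*)$ near $x_*$. Since $V_n-q$ has compact support, a sufficiently small dilated copy of it fits in this neighborhood. Adding that copy gives $\tilde V$, and proves (a) and (b).

If $(v,e_1)\neq0$, then $(x_*,v)$ lies on the stable manifold of the hyperbolic fixed point $(x_*,e_1)$, which has codimension one. Nearby points off that manifold follow one of the two unstable branches into the open basin of $\mathcal C$. This proves (c).

Finally, a $C^3$-small change of the potential is a $C^1$-small change of (1). The hyperbolic fixed point, compact pieces of its unstable manifold, and the stable cycle with a fixed attracting neighborhood all persist. ∎

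Part (b) of the Theorem follows by taking $\mu=1$, $L=\kappa$ and $V=\frac14(1+\kappa)|x|^2$.

## 3. High index saddle points

To seek saddle points of index $k$, one replaces $vv^T$ by an orthogonal projector $P$ of rank $k$:

$$
\dot x=(2P-I)\nabla V,\qquad \tau\dot P=-(I-P)HP-PH(I-P). \tag{13}
$$

This is the high-index saddle dynamics of Yin, Zhang and Zhang [7], written for the span of its direction vectors (see also [3, 4]). One might expect additional ascent directions to make escape easier. They do not move the threshold.

**Proposition 3.** *Let $1\le k\le n-1$.*

*(a) Proposition 1 and inequality (5) hold for (13).*

*(b) Under the assumptions of Proposition 2, there is a modification $\tilde V$ of $V$ inside $B$, with $\mu I<\nabla^2\tilde V<LI$ in $B$, for which (13) has a linearly stable periodic orbit in $B$. Its basin meets the unstable manifold of $(x_*,P_*)$, where $P_*$ projects onto the $k$ softest modes of $\tilde V$ at its minimum $x_*$.*

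**Proof.**

(a) Now $g+u=2Pg$ and $g-u=2(I-P)g$, and (4) becomes

$$
\dot Q=2(u,Hu)-\frac4\tau\big((I-P)g,\,HPg\big).
$$

This gives (2) as before. For the necessity of (3), choose $P$ with $N+T$ in its range and $N-T$ in its kernel.

In the null set argument, the flow over $x_*$ is the gradient flow of $\operatorname{tr}(PH(x_*))$, which again has finitely many critical values. The matrix $(I-P)HP$ plays the role of $b$. The range of $P$ is transported by $\tau\dot w=-Hw$, so taking $k$-fold exterior products of Levinson's solutions shows that $P(t)$ converges. At the limit, the linearization is block triangular, and its block $(2P-I)H(x_*)$ has a positive eigenvalue. The rest of the proof is unchanged.

(b) Fix $m_0\in(\mu,1)$. Choose a smooth function $m(r)$ with values in $(\mu,L)$, equal to $m_0$ outside $(1/2,3/2)$, with $m(1)=m_0$ and $m'(1)=1+\tau$. For $x\in\mathbf R^2$, $y\in\mathbf R^{k-1}$ and $z\in\mathbf R^{n-k-1}$, consider

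$$
V_2(x)+\tfrac12m_0|y|^2+\tfrac12(1+2\tau)|z|^2+\tfrac12\varphi_{\delta''}(|y|)\,\big(m(|x|)-m_0\big)|y|^2 .
$$

By (6), this potential is admissible for small $\delta''$. Let $P_y$ project onto the $y$-directions. The states with $y=z=0$ and $P=vv^T+P_y$, with $v$ planar, form an invariant copy of the planar dynamics. This copy contains $(0,P_*)$, $\Gamma$ and $\mathcal C$.

The transverse linearization along $\mathcal C$ splits into three kinds of blocks. The first is (12). The second describes the tilt $Z$ of a $y$-direction toward a $z$-direction. It reads $\tau\dot Z=(m_0-1-2\tau)Z$ and is stable. The third couples a coordinate $y_j$ to the tilt $\xi_j$ of that direction toward $v^\perp$:

$$
\dot y_j=m_0y_j+2(\nabla V_2,v^\perp)\,\xi_j,\qquad 
\tau\dot\xi_j=(m_0-\beta)\,\xi_j-(\nabla m,v^\perp)\,y_j .
$$

At $\varepsilon=0$ the coefficients are constant:

$$\beta=1+\tau,\qquad(\nabla V_2,v^\perp)=\frac1{\sqrt2},\qquad(\nabla m,v^\perp)=\frac{1+\tau}{\sqrt2}.$$

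The trace and determinant of the block are then

$$
\frac{(1+\tau)(m_0-1)}\tau<0,\qquad \frac{m_0^2+(1+\tau)(1-m_0)}\tau>0 .
$$

So this block is also stable for small $\varepsilon$. Cut off the non-quadratic part at large $|(y,z)|$ and insert the result into $B$, as in Steps 4 and 5. ∎

## 4. Examples

### 4.1 An explicit family of wells

Let $V(x)=(1+|x|^2)^{a/2}$ on $\mathbf R^n$, with $a>2$. The ratio of the normal to the tangential eigenvalue of $H$ is

$$
\frac{rV''}{V'}=1+(a-2)\frac{r^2}{1+r^2}<a-1 .
$$

If $a\le2+2\tau$, Proposition 1(c) shows that almost every trajectory of (1) escapes to infinity.

Suppose instead that $a>2+2\tau$. The plane spanned by $x$ and $v$ is invariant, and (9) has the first integral

$$
J=\Big(\frac{r^{1+2\tau}}{V'(r)}\Big)^{1/\tau}\sin\eta .
$$

The first factor tends to $0$ both as $r\to0$ and as $r\to\infty$. If $v$ is initially neither parallel nor orthogonal to $x$, then $J\ne0$, and $r(t)$ stays in a compact subinterval of $(0,\infty)$.

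The probability of escape from a random initial condition therefore drops from one to zero as $a$ passes $2+2\tau$. For the standard GAD, the borderline is quartic growth.

### 4.2 A non-convex well

Consider the double well of [1, §3.1],

$$V=\tfrac14(x^2-1)^2+\tfrac12\mu y^2,\qquad\mu>0.$$

Let $\Omega=\{x>0,\ V<1/4\}$, which is the right-hand well up to the level of the saddle point. The potential is not convex in $\Omega$. We claim that (3) holds in $\Omega$ if and only if

$$
\frac5{1+2\tau}\le\mu\le1, \tag{14}
$$

and that it is then strict.

Put $A=1+2\tau$ and $s=x^2\in(0,2)$. The right side of (3) minus the left side, multiplied by $|\nabla V|^2$, is

$$
D=(A\mu-3s+1)\,s(1-s)^2+\big(A(3s-1)-\mu\big)\mu^2y^2 .
$$

This is affine in $y^2$, and in $\Omega$ we have $0\le\mu y^2<s(2-s)/2$. At $y=0$, the inequality $D\ge0$ holds for all $s$ exactly when $A\mu\ge5$. It is then strict except at the minimum. At the other endpoint, $D=sF(s)$, where

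$$
F(s)=\tfrac12A\mu\,s(3-s)+(1-3s)(1-s)^2-\mu^2(1-s/2).
$$

Since $F(0)=1-\mu^2$, we need $\mu\le1$. Conversely, (14) gives $F(s)\ge\frac32s(2-s)(1+2s)>0$. This proves the claim.

In the range (14), almost every trajectory in the well thus climbs to the height of the barrier. It need not find the saddle point: in this range the gentlest ascent paths run off along the line $x=1$.

### 4.3 An adaptive relaxation time

The derivation of (2) does not differentiate $\tau$, so $\tau$ may depend on the state. In a region where $H\ge\mu I>0$, fix $\tau_0>0$ and, away from critical points, set

$$
\tau=\max\Big\{\tau_0,\ \frac{(\nabla V,H\nabla V)}{(\dot x,H\dot x)}\Big\}.
$$

Since $H\dot x=2(\nabla V,v)Hv-H\nabla V$, this costs one additional Hessian-vector product. By (2),

$$\dot Q\ge(\dot x,H\dot x)\ge\mu|\nabla V|^2\ge\mu|Q|.$$

There are then no periodic orbits with $\nabla V\neq0$ in the region. A trajectory with $Q(0)>0$ either leaves the region or gains any prescribed energy $E$ within the time

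$$
\frac1\mu\log\Big(1+\frac{\mu E}{Q(0)}\Big).
$$

This bound does not involve the condition number. In particular, the rule removes the traps of Section 2.

## 5. Concluding remarks

The two stages of a saddle search place opposite demands on $\tau$. The convergence theorem of [2] for index-1 regions asks for a fast direction vector. To guarantee escape from all convex wells of condition number $\kappa$, the direction must be slow, with $\tau\ge(\kappa-1)/2$. Following the softest mode more accurately can therefore prevent escape. Since $\kappa$ is measured in the inner product used in (1), this also gives a precise target for preconditioning: for the standard dynamics, $\kappa\le3$.

Our results concern gradient systems in continuous time, and they guarantee escape rather than arrival at a saddle point. It remains open whether the rule of Section 4.3 can be continued across the boundary of the convex region so as to give convergence for a useful class of potentials. It would also be interesting to find the corresponding thresholds for time-discrete schemes and for the non-gradient dynamics of [1], where the reflection is oblique and $|\dot x|$ no longer equals the size of the force.
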